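# The Internal Solver Principle of Time-varying Optimization: Closed Forms and Exact Tracking under Harmonic Exosystems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Internal-model algorithms track a moving minimizer exactly, provided that they can evaluate the map from the parameter of the loss to its minimizer. We ask whether iteration can replace this map, as it does in static optimization and in continuous time. We consider strongly convex losses driven by a neutrally stable linear exosystem, and discrete-time algorithms whose finite-dimensional state stays in a compact set, on which it is updated by finitely many nonsingular formulas. We prove a dichotomy, both for rational gradients with rational formulas and for elementary gradients with elementary formulas. If the minimizer is given by formulas of the same kind on the limit set of the exosystem, then a gradient-feedback algorithm tracks it exponentially from every initial condition in that set. Otherwise, every such algorithm incurs linear dynamic regret, even if it knows the loss and measures the parameter. For instance, when each coordinate is forced by its own nonresonant sinusoid, quadratics are the only strongly convex polynomials that rational algorithms of this kind can track exactly. We call this limitation the *internal solver principle*.**

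## I. Introduction

In time-varying optimization, an algorithm must follow the minimizer of a loss $f(x,\theta_k)$ while doing a limited amount of work between samples [2]. Prediction-correction methods use a fixed number of gradient or Newton steps per sample and reach a neighborhood of the minimizer [3]. A model of the parameter $\theta_k$ makes it possible to remove the residual error. Linear algorithms do so for quadratic losses [4], and for strongly convex losses when the exosystem has finitely many harmonics [5].

For general losses, Bianchin and Van Scoy [1] showed that exact tracking in discrete time requires an internal model of the exosystem. Their design combines an observer for $\theta_k$ with a map $H_c$ satisfying $\nabla_x f(H_c(\theta),\theta)=0$. Evaluating $H_c$, however, amounts to solving the static problem exactly at every step.

One would expect this to be avoidable. Gradient descent converges to static minimizers that have no closed form. In continuous time, prediction-correction flows track exactly using only derivatives of the loss [6]. This leads to two questions:

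1) Can a discrete-time algorithm with fixed memory and fixed work per step track exactly without being able to evaluate $H_c$?
2) For which losses does such an algorithm exist, and how is it designed?

We answer both for strongly convex losses and neutrally stable linear exosystems, when the algorithm has a compact state set and uses finitely many nonsingular formulas. Our contributions are as follows:

1) For rational gradients and arithmetic algorithms, exact tracking forces $H_c$ to be rational on the limit set (Theorem 3). If the algorithm may also use exponentials and logarithms, it forces $H_c$ to have a solvable Galois group (Theorem 4).
2) For gradients and algorithms that are elementary in the sense of Liouville, exact tracking forces $H_c$ to be elementary on the limit set (Theorem 8).
3) The rational and elementary conditions are also sufficient, with no detectability assumption (Algorithm 1). In these two classes the optimal dynamic regret is therefore either bounded or linear (Theorem 10).

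Thus an exact tracker needs an internal *solver* as well as an internal model. One consequence is that no elementary algorithm in our class exactly tracks the logistic example of [1, §V].

The closest limitations known to us in regulation theory concern linear internal models [5], [7] or robustness to unstructured perturbations [8]. Ours holds for nonlinear algorithms and a single, perfectly known loss. Algebraic obstructions in static problems rule out closed-form solutions [9] or generally convergent rational iterations [10], but they leave local convergence intact. Here even one convergent run is ruled out.

The proofs draw on several existing ideas. The ramification argument in §IV is classical in difference algebra [11]. The desingularization in §III follows Wilkie [16]. The elementary case rests on Ax's theorem [12] and on the associated dimension count [13]. Ritt [14] and, more generally, Jaoui and Kirby [15] proved that implicitly elementary solutions of certain differential equations are elementary. Theorem 8 can be read as a counterpart for recurrences.

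We formulate the problem in §II and construct an analytic internal model in §III. Rational and elementary losses are treated in §IV and §V. The design is given in §VI, followed by examples in §VII and conclusions in §VIII.

## II. Problem setting

We consider the problem

$$\min_{x\in\mathbb R^n} f(x,\theta_k),\qquad \theta_{k+1}=S\theta_k\in\mathbb R^p. \tag{1}$$

### A. Standing assumptions

**Assumption 1** (Harmonic exosystem). The matrix $S$ is diagonalizable over $\mathbb C$ and its eigenvalues have unit modulus. The initial condition $\theta_0$ lies in $\Omega$, the closure of one fixed trajectory of the exosystem. □

**Assumption 2** (Loss). The gradient $\nabla_xf$ is real analytic on $\mathbb R^n\times\Theta$, where $\Theta\supset\Omega$ is open. There is $m_f>0$ such that $f(\cdot,\theta)$ is $m_f$-strongly convex for all $\theta\in\Omega$. □

The set $\Omega$ is the limit set of each of its points. We write $H_c(\theta)$ for the minimizer at $\theta\in\Omega$.

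It is convenient to use phase coordinates. Decompose a point of $\Omega$ as $\sum_l v_l$, where the $v_l$ are eigenvectors for distinct eigenvalues $\lambda_l$. The closure of the powers of the tuple $(\lambda_l)$ is a compact abelian group $\mathbb G$. We write it additively and call this generator $\omega$. The coordinates $\chi_l$ of $\mathbb G$ generate its characters, and $\theta(\phi)=\sum_l\chi_l(\phi)v_l$ is a bijection $\mathbb G\to\Omega$ with

$$S\theta(\phi)=\theta(\phi+\omega).$$

The group $\mathbb G$ has finitely many components, say $q$, and its identity component is a torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. The forward multiples of $\omega$ are dense in $\mathbb G$. For $l\ge1$, the multiples of $lq\omega$ are dense in $\mathbb T^d$.

We parametrize the component of $\phi$ by $\phi+t$, $t\in\mathbb R^d$, and put

$$\zeta=(e^{\mathrm it_1},\dots,e^{\mathrm it_d}),\qquad h(\phi)=H_c(\theta(\phi)).$$

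Then $\theta(\phi+t)$ is a Laurent polynomial in $\zeta$. Conversely, each $\zeta_l$ is a Laurent monomial in linear functions of $\theta$ that do not vanish on $\Omega$. The map $h$ is analytic by the implicit function theorem.

The case $d=0$ is that of a periodic parameter. Then $H_c$ is locally constant and the necessary conditions below hold trivially, so we take $d\ge1$ when proving them.

### B. Algorithm structure

**Definition 1** (Formulas). A *formula* at a point is a finite sequence of operations, applied to the inputs, to complex constants, or to earlier results. Each operation must be holomorphic at the values to which it is applied. We use three instruction sets $\mathcal I$:

- $\mathsf A$ (*arithmetic*): $+,-,\times,\div$.
- $\mathsf C$ (*calculator*): $\mathsf A$ together with $\exp$ and $\log$. This yields radicals, trigonometric functions, and their inverses.
- $\mathsf E$ (*elementary*): $\mathsf C$ together with all holomorphic germs of algebraic functions, such as a simple root of a polynomial as a function of its coefficients.

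A map is an *$\mathcal I$-map* on a set if it agrees with an $\mathcal I$-formula near each point of that set. □

The class of $\mathcal I$-maps on open sets is closed under composition and differentiation. It is also closed under taking real parts, since a formula can be conjugated.

**Definition 2** (Algorithm). An *$\mathcal I$-algorithm* has finitely many modes $a$. Each mode consists of a compact set $\mathcal D_a\subset\mathbb R^{n_c}\times\Omega$ and real $\mathcal I$-maps $F_a,G_a$ on an open neighborhood of $\mathcal D_a$. A *run* is an infinite sequence with $(z_k,\theta_k)\in\mathcal D_{a_k}$ and

$$z_{k+1}=F_{a_k}(z_k,\theta_k),\qquad x_k=G_{a_k}(z_k,\theta_k),\qquad y_k=\nabla_xf(x_k,\theta_k). \tag{2}$$

The modes $a_k$ may be chosen by any rule. □

When $\nabla_xf$ is an $\mathcal I$-map, this covers the gradient-feedback algorithms

$$z_{k+1}=F_c(z_k,y_k),\qquad x_k=G_c(z_k) \tag{3}$$

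of [1], provided that $F_c,G_c$ are $\mathcal I$-maps and the state stays in a compact subset of their domain. An algorithm of the form (2) may in addition measure $\theta_k$ and evaluate derivatives of $f$ at past or future parameters. It may also branch, adapt bounded gains, and use stepsizes such as $1/k$.

**Definition 3** (Error floor). An algorithm *has an error floor* if there are $\varepsilon>0$ and $T\in\mathbb N$ such that every run satisfies $\|y_k\|\ge\varepsilon$ at least once in any $T$ consecutive steps. □

An algorithm with even one run along which $y_k\to0$ has no error floor.

**Problem 1.** Given that $\nabla_xf$ is an $\mathcal I$-map, find necessary and sufficient conditions for the existence of an $\mathcal I$-algorithm that tracks exactly. When they hold, design one that uses only gradient feedback. □

*Remark 1 (Singular formulas).* Definition 2 excludes divisors that tend to zero. Some such restriction is needed. Consider $x_{k+1}=y_k/\epsilon_k$ with $\epsilon_k=2^{-k-1}m_f$. Its bounded solutions are the fixed points of

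$$(x_k)_k\mapsto\big((\nabla_xf(\cdot,\theta_k))^{-1}(\epsilon_kx_{k+1})\big)_k,$$

which is a contraction on bounded sequences. Hence, for every loss, one initial condition gives $y_k\to0$. This initial condition stores the entire future in its digits. □

## III. An analytic internal model

We first show that arbitrarily long stretches of accurate tracking force an exact internal model. The model is analytic and is defined implicitly by a formula. It plays the role of the center manifold in [1, Thm. 2], but no stability is assumed.

**Theorem 1** (Analytic internal model). Let Assumptions 1 and 2 hold, let $\nabla_xf$ be an $\mathcal I$-map, and suppose that some $\mathcal I$-algorithm has no error floor. Then there are $\phi_0\in\mathbb G$ and an analytic germ $\sigma(t)\in\mathbb R^{n_c}$ at $t=0$ such that:

(a) $g(\sigma(t),\zeta)=0$ for an $\mathcal I$-formula $g(z,\zeta)$ whose Jacobian $\partial_zg$ is invertible at $t=0$;

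(b) for every $j\ge0$, the germ
$$h_j(t):=h(\phi_0+j\omega+t)$$
is given by an $\mathcal I$-formula in $\sigma(t)$ and $\zeta$. □

*Proof.* For each $m$, some run satisfies $\|y_k\|<1/m$ for $m$ consecutive steps, which we may take to be its first steps. There are finitely many modes and the $\mathcal D_a$ are compact. A diagonal argument therefore gives a run with $y_k\equiv0$.

The same argument shows that the initial points $(z,\phi)$ of such runs form a compact set $\Lambda$. Its projection to $\mathbb G$ is nonempty, closed, and invariant under adding $\omega$, so it is all of $\mathbb G$.

For a finite word $w$ of modes, let $y_w(z,\phi)$ be the last gradient obtained by applying these modes from $(z,\phi)$. This is an analytic map on an open subset of $\mathbb R^{n_c}\times\mathbb G$. Let $\mathcal R$ be the family generated by the components of all $y_w$ under sums, differences, products, and partial derivatives. It is countable, and each member is locally an $\mathcal I$-formula in $(z,\zeta)$.

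For a possibly empty tuple $g=(g_1,\dots,g_r)$ from $\mathcal R$, the set

$$Y_g=\{g=0,\ \operatorname{rank}dg=r\}$$

is an analytic manifold. By Sard's theorem, some $\phi_0$ is a regular value of all the projections $Y_g\to\mathbb G$. Choose $\xi=(z_0,\phi_0)\in\Lambda$, and let $a_0,a_1,\dots$ be the modes of a run from $\xi$ with $y_k\equiv0$. Then choose $g$ with $\xi\in Y_g$ and $r$ maximal.

We claim that every $v\in\mathcal R$ with $v(\xi)=0$ vanishes on $Y_g$ near $\xi$. Fix $r$ coordinates in which $dg(\xi)$ has a nonzero minor. For each other coordinate $l$, let $X_lv$ be the minor of $d(g,v)$ in those $r$ coordinates and $l$. The $X_l$ are vector fields that span the tangent spaces of $Y_g$ near $\xi$. Moreover, $X_lv\in\mathcal R$, and $(X_lv)(\xi)=0$ because $r$ is maximal. By induction, all iterated derivatives of $v$ along $Y_g$ vanish at $\xi$. Analyticity proves the claim.

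Since $\phi_0$ is a regular value, $\partial_zg(\xi)$ has rank $r$. Append $n_c-r$ equations of the form $z^{(l)}=z_0^{(l)}$ to make it invertible. The implicit function theorem gives $\sigma$ as in (a), with $(\sigma(t),\phi_0+t)\in Y_g$.

By the claim, $y_{a_0\cdots a_j}(\sigma(t),\phi_0+t)=0$ near $t=0$ for each $j$. The point queried at step $j$ is therefore the minimizer $h_j(t)$, which proves (b). □

The single germ $\sigma$ thus yields infinitely many translates of $h$. The next two sections show that this is possible only if $\sigma$ is not needed to compute some of them. From now on, we regard analytic germs as holomorphic germs at $0\in\mathbb C^d$.

## IV. The rational tracking problem

Suppose that $\nabla_xf$ is an $\mathsf A$-map. Each $h_j$ is a nonsingular solution of a rational system, so it is algebraic over $K_\circ:=\mathbb C(\zeta)$. Let $N_j$ be the Galois closure over $K_\circ$ of the field generated by its components. We call $\operatorname{Gal}(N_j/K_\circ)$ the *Galois group of $H_c$* on the corresponding component of $\Omega$.

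We use purity of the branch locus [18, Exp. X]: a finite extension of $K_\circ$ that is unramified along every hypersurface of $(\mathbb C^*)^d$ is the function field of a finite unramified cover. Since $\pi_1((\mathbb C^*)^d)=\mathbb Z^d$, such an extension lies in $\mathbb C(e^{\mathrm it_1/m},\dots,e^{\mathrm it_d/m})$ for some $m$. We abbreviate this field as $\mathbb C(\zeta^{1/m})$.

**Lemma 2** (Moving branch points). Let $M/K_\circ$ be a finite Galois extension. For all large $j$, there is $m$ with $N_j\cap M\subset\mathbb C(\zeta^{1/m})$. □

*Proof.* Fix $j_0$ and put $\lambda=e^{\mathrm iq\omega}\in(\mathbb C^*)^d$. A polynomial relation between $\zeta$ and $h_{j_0}(t)$ persists for all real $t$, by analyticity. Hence the substitution $\zeta\mapsto\lambda^l\zeta$ carries the minimal polynomials of the components of $h_{j_0}$ to those of $h_{j_0+lq}$. The hypersurfaces ramified in $N_{j_0+lq}$ are therefore $\lambda^{-l}D$, where $D$ ranges over the finitely many irreducible hypersurfaces ramified in $N_{j_0}$.

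No hypersurface is invariant under $\lambda^l$ with $l\ne0$. Otherwise it would contain a coset of the unit torus, which is Zariski dense. So the hypersurfaces $\lambda^{-l}D$ are distinct, and for large $l$ none of them is ramified in $M$. Then $N_{j_0+lq}\cap M$ is unramified along every hypersurface, and purity applies. Finally, let $j_0$ run through $0,\dots,q-1$. □

**Theorem 3** (Arithmetic algorithms). Let Assumptions 1 and 2 hold, and let $\nabla_xf$ be an $\mathsf A$-map. If some $\mathsf A$-algorithm has no error floor, then $H_c$ is an $\mathsf A$-map on $\Omega$. □

*Proof.* By Theorem 1, all $h_j$ have components in the finitely generated field $K_\circ(\sigma)$. The elements of this field that are algebraic over $K_\circ$ form a finite extension. Let $M$ be its Galois closure. Then $N_j\subset M$ for all $j$.

By Lemma 2, $h_j$ is a rational function of $\zeta^{1/m}$ when $j$ is large. This identity persists for all real $t$, and $h_j$ is $2\pi$-periodic in each variable. Hence $h_j$ is a rational function of $\zeta$.

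Write a component of $h_j$ as $P/Q$ with $P,Q$ coprime. It is holomorphic near every point of the unit torus. If $Q$ vanished at such a point, then $P$ would vanish on a piece of the hypersurface $\{Q=0\}$, contradicting coprimality. So $P/Q$ is a nonsingular formula on the whole torus. Taking $q$ consecutive values of $j$ covers all components of $\Omega$. □

Transcendental instructions do not remove the algebraic obstruction.

**Theorem 4** (Abel–Ruffini theorem for tracking). Let Assumptions 1 and 2 hold, and let $\nabla_xf$ be an $\mathsf A$-map. If some $\mathsf C$-algorithm has no error floor, then the Galois group of $H_c$ is solvable on every component of $\Omega$. □

*Proof.* Apply Theorem 1 with $\mathcal I=\mathsf C$. Let $K_1$ be generated over $K_\circ$ by $\sigma$ and the intermediate results of $g(\sigma,\zeta)$. The partial derivatives of a $\mathsf C$-formula are rational in its inputs and intermediate results. Implicit differentiation thus shows that $K_1$ is closed under each $\partial/\partial t_l$.

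By (b), $h_j$ lies in a finite tower of differential fields $K_{s+1}=K_s(v)$, where $v=e^w$ or $v=\log w$ with $w\in K_s$. Suppose $v$ is algebraic of degree $m$ over $K_s$. In the first case, $v^m/\operatorname{Norm}(v)$ has zero derivatives. In the second case, so does $mv-\operatorname{Trace}(v)$. Each step of the tower is therefore purely transcendental or cyclic.

Let $L_s$ be the algebraic closure of $K_\circ$ in $K_s$. A purely transcendental step leaves $L_s$ unchanged. In a cyclic step, the Galois group acts on $L_{s+1}$ with fixed field $L_s$, so $L_{s+1}/L_s$ is cyclic. Hence $h_j$ is expressible by radicals over $L_1$, which is a finite extension of $K_\circ$ independent of $j$.

Let $M$ be the Galois closure of $L_1$ over $K_\circ$. All conjugates of $h_j$ are expressible by radicals over $M$, so

$$\operatorname{Gal}(N_j/N_j\cap M)\cong\operatorname{Gal}(N_jM/M)$$

is solvable. For large $j$, the extension $(N_j\cap M)/K_\circ$ is abelian by Lemma 2. Hence $\operatorname{Gal}(N_j/K_\circ)$ is solvable. □

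## V. The elementary tracking problem

A transcendental minimizer may have infinitely many branch points, and its translates need not lie in a finite extension. We replace ramification by a dimension count.

### A. Implicit and explicit germs

Let $U_\circ=\mathbb C+\mathbb Q\,\mathrm it_1+\dots+\mathbb Q\,\mathrm it_d$.

**Definition 4** (Frames). A *frame* is a $\mathbb Q$-vector space $U\supset U_\circ$ of holomorphic germs with $\dim U:=\dim_{\mathbb Q}(U/\mathbb C)<\infty$. A *basis* of $U$ is a basis $u=(u_1,\dots,u_m)$ modulo $\mathbb C$ with $u_l=\mathrm it_l$ for $l\le d$. We write $K(U)$ for the field of meromorphic germs that are algebraic over $\mathbb C(u,e^u)$, and $\operatorname{td}U$ for its transcendence degree over $\mathbb C$. □

Ax's theorem [12, Thm. 3] states that if $u_1,\dots,u_m$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(u,e^u)$ has transcendence degree at least $m+\operatorname{rank}(\partial u/\partial t)$. Every frame therefore satisfies

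$$\operatorname{td}U\ge\dim U+d. \tag{4}$$

We call $U$ *tight* if equality holds. The frame $U_\circ$ is tight.

A frame is *explicit over* $W$ if it is obtained from $W$ by finitely many steps $V\mapsto V+\mathbb Qv$, in each of which $v\in K(V)$ or $e^v\in K(V)$. We will use the following fact.

> **(F)** Finitely many germs given by $\mathsf E$-formulas in elements of a frame $W$ lie in a frame that is explicit over $W$.

To see this, adjoin the intermediate results one at a time. Exponentials and logarithms give explicit steps by definition. For an algebraic operation $\nu$ applied to germs $w$, take a nonzero relation $\sum_sP_s\nu^s=0$ with polynomial coefficients. Apply to it a derivative $\partial^\alpha$ of least order such that some $(\partial^\alpha P_s)(w)$ is nonzero. Leibniz's rule gives $\sum_s(\partial^\alpha P_s)(w)\,\nu(w)^s=0$, so $\nu(w)$ is algebraic over $\mathbb C(w)$.

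**Lemma 5** (Descent). Let $U$ and $W$ be tight frames.

(a) The frame $U\cap W$ is tight, and $K(U)\cap K(W)=K(U\cap W)$.

(b) If $V$ is explicit over $W$, then $V$ is tight and $U\cap V$ is explicit over $U\cap W$. □

*Proof.* (a) Put $K'=K(U)\cap K(W)\supset K(U\cap W)$. Applying (4) to $U+W$ and to $U\cap W$ gives

$$\operatorname{td}K'\le\operatorname{td}U+\operatorname{td}W-\operatorname{td}(U+W)\le\dim(U\cap W)+d\le\operatorname{td}(U\cap W).$$

Equality therefore holds throughout. So $K'$ is algebraic over $K(U\cap W)$, and hence equal to it.

(b) By induction it suffices to treat one step $V=W+\mathbb Qv$ with $v\notin W$. The dimension grows by one and the transcendence degree by at most one, so $V$ is tight.

If $U\cap V\ne U\cap W$, then $U\cap V=(U\cap W)+\mathbb Qu$ with $u\in v+W$. Either $u$ or $e^u$ lies in $K(W)$, and both lie in $K(U)$. Now apply (a). □

The next lemma places implicit functions in tight frames. It also shows that explicit steps inside these frames can be carried out by nonsingular formulas.

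**Lemma 6** (Implicit functions). Let $\sigma(t)$ satisfy $g(\sigma(t),t)=0$, where $g(z,t)$ is an $\mathsf E$-formula and $\partial_zg$ is invertible at $t=0$. Then the components of $\sigma$ lie in a tight frame $U$ with the following property. If a frame $V\subset U$ is explicit over $U_\circ$, then each element of $V$ is given by an $\mathsf E$-formula in $t$. □

*Proof.* Regard $\sigma$ and $\mathrm it$ as the inputs of $g$. Let $U$ be spanned by $U_\circ$, the components of $\sigma$, and all intermediate results. Take any basis $u$ of $U$, and use coordinates $(\alpha,\beta)\in\mathbb C^m\times\mathbb C^m$ near $\xi=(u(0),e^{u(0)})$. For $v=c+\sum_l r_lu_l\in U$, define the algebraic germs

$$A_v=c+\sum_lr_l\alpha_l,\qquad B_v=e^c\prod_l\beta_l^{r_l},$$

with the branch chosen so that $B_v(u,e^u)=e^v$.

Each operation of $g$ gives an algebraic equation satisfied by $(u,e^u)$. It is $A_v=\nu(A_w,\dots)$ if $v=\nu(w,\dots)$ is algebraic, $A_v=B_w$ if $v=e^w$, and $B_v=A_w$ if $v=\log w$. Consider also the $m+d$ independent forms

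$$d\alpha_l\quad(l\le d),\qquad d\beta_l-\beta_l\,d\alpha_l\quad(l\le m). \tag{5}$$

Let $\eta$ be a tangent vector at $\xi$ that is annihilated by (5) and by the differentials of these equations. Put $\dot v=dA_v(\eta)$. Then $dB_v(\eta)=e^{v(0)}\dot v$, so the numbers $\dot v$ obey the linearization of the formula $g$. They vanish on the inputs $\mathrm it$ and on the outputs, which are zero germs. Hence $\partial_zg\,\dot\sigma=0$, so $\dot\sigma=0$. All $\dot v$ then vanish, and $\eta=0$.

The forms (5) can thus be completed to a basis by the differentials of $m-d$ of the equations. These equations define a smooth algebraic germ $\mathcal V$ of dimension $m+d$. It contains the image of $(u,e^u)$, and the forms (5) are independent on it at $\xi$.

Restriction maps the ring of polynomial functions on $\mathcal V$ onto $\mathbb C[u,e^u]$. The former is a finitely generated domain of transcendence degree $m+d$. By (4), so is the latter. Thus $U$ is tight and the restriction is an isomorphism.

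Now let $V\subset U$ be explicit over $U_\circ$. Choose the basis so that the frames $V_a$ with bases $(u_1,\dots,u_a)$ run through the explicit steps leading to $V$. At a given step, either $u_{a+1}$ or $e^{u_{a+1}}$ lies in $K(V_a)$. Let $\gamma$ be the corresponding coordinate, $\alpha_{a+1}$ or $\beta_{a+1}$.

Since $V_a$ is tight, the functions $\alpha_1,\beta_1,\dots,\alpha_a,\beta_a,\gamma$ have transcendence degree $a+d$ on $\mathcal V$. Their differentials therefore have rank at most $a+d$ everywhere. The differentials of the first $2a$ functions span $a+d$ of the forms (5). So some $a+d$ of these functions, say $\psi$, have independent differentials at $\xi$.

Complete $\psi$ to algebraic local coordinates on $\mathcal V$. By the rank bound, $\gamma$ does not depend on the added coordinates, so it is a holomorphic algebraic function of $\psi$. Hence $u_{a+1}$ is given by an $\mathsf E$-formula in $u_1,\dots,u_a$. Induction on $a$ completes the proof. □

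### B. Fundamental result

An *exponential polynomial* is a finite sum of products of polynomials and exponentials of linear forms. The following variant of the classical Levi-Civita functional equation takes the place of Lemma 2.

**Lemma 7** (Generic translates). Let $\mathcal B$ be a finite-dimensional complex space of holomorphic functions on a polydisc $D$. Let $\mathcal W$ be a finite-dimensional complex space of germs at $0$. There is a holomorphic function $\Delta\not\equiv0$ on $D$ such that, if $\Delta(\tau)\ne0$, every germ $b(\tau+\cdot)$ with $b\in\mathcal B$ that belongs to $\mathcal W$ is an exponential polynomial. □

*Proof.* Comparing Taylor coefficients turns $b(\tau+t)=w(t)$ into a linear system for $(b,w)\in\mathcal B\times\mathcal W$, with coefficients holomorphic in $\tau$. Let $\Delta$ be a minor of maximal size that is not identically zero. Suppose $\Delta(\tau_0)\ne0$. By Cramer's rule, any solution at $\tau_0$ extends to a holomorphic family of solutions $(b_\tau,w_\tau)$ near $\tau_0$.

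Fix $l$, write $\partial=\partial/\partial t_l$, and let $b_\tau^{(s)}=\partial^s_{\tau_l}b_\tau\in\mathcal B$. Applying $(\partial_{\tau_l}-\partial)^s$ to the equation gives

$$b^{(s)}_\tau(\tau+t)=(\partial_{\tau_l}-\partial)^sw_\tau(t). \tag{6}$$

Since $\mathcal B$ is finite-dimensional, some $b_\tau^{(s)}$ is a linear combination of the lower derivatives, with coefficients meromorphic in $\tau$. If $s=0$, the solution is zero. Otherwise, let $\mathcal W_0$ be the span of the germs $w_\tau$, which also contains their $\tau$-derivatives. Put $\mathcal Z=\sum_{r<s}\partial^r\mathcal W_0$.

By (6), $\partial^sw_\tau\in\mathcal Z$ for $\tau$ away from the poles, and hence for all $\tau$ by continuity. Thus $\partial\mathcal Z\subset\mathcal Z$. As $\mathcal Z$ is finite-dimensional and contains $w_{\tau_0}$, this germ satisfies a nontrivial constant-coefficient differential equation in $t_l$. This holds for every $l$, so $w_{\tau_0}$ is an exponential polynomial. □

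**Theorem 8** (Elementary algorithms). Let Assumptions 1 and 2 hold, and let $\nabla_xf$ be an $\mathsf E$-map. If some $\mathsf E$-algorithm has no error floor, then $H_c$ is an $\mathsf E$-map on $\Omega$. □

*Proof.* Take $\phi_0$ and $\sigma$ from Theorem 1. By Lemma 6, the components of $\sigma$ lie in a tight frame $W$.

Fix any $\phi^\star\in\mathbb G$. The germ $h^\star(t)=h(\phi^\star+t)$ is a nonsingular solution of $\nabla_xf(x,\theta(\phi^\star+t))=0$. Let $U$ be the frame that Lemma 6 provides for $h^\star$. Its elements are holomorphic on some polydisc $D$ centered at $0$.

For $\tau\in D$, put $U^\tau=\{u(\tau+\cdot):u\in U\}$. Translation preserves $U_\circ$, commutes with $\exp$, and preserves algebraic relations in both directions. So $U^\tau$ is tight, and explicit steps in $U^\tau$ correspond to explicit steps in $U$.

Apply Lemma 7 to the complex spans of $U$ and $W$. The real $\tau$ such that $\phi^\star+\tau=\phi_0+j\omega$ for some $j\ge0$ are dense in $D\cap\mathbb R^d$. We can therefore choose such $\tau$ and $j$ with $\Delta(\tau)\ne0$.

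Then $U^\tau\cap W$ consists of exponential polynomials. By (F), it lies in a frame that is explicit over $U_\circ$. It is tight by Lemma 5(a), so Lemma 5(b) shows that $U^\tau\cap W$ is itself explicit over $U_\circ$.

By Theorem 1(b) and (F), the components of $h_j=h^\star(\tau+\cdot)$ lie in a frame $V$ that is explicit over $W$. They also lie in $U^\tau$. By Lemma 5(b), $U^\tau\cap V$ is explicit over $U^\tau\cap W$, and hence over $U_\circ$.

Translating back, the components of $h^\star$ lie in a subframe of $U$ that is explicit over $U_\circ$. By Lemma 6, $h^\star$ is given by an $\mathsf E$-formula in $t$. Since $t_l=-\mathrm i\log\zeta_l$, it is also given by one in $\theta$. □

## VI. Design of gradient-feedback algorithms

We now prove the converse. Let $Dh(\phi)$ be the derivative of $t\mapsto h(\phi+t)$ at $t=0$. Algorithm 1 combines a local phase observer with a search over finitely many initial phases, in the spirit of switching adaptive control [17]. The arctangent acts componentwise.

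---

**Algorithm 1: Gradient-feedback tracking on $\Omega$**

**Data:** $h$, $Dh$, constants $\gamma,C,r$, and phases $\psi_1,\dots,\psi_R\in\mathbb G$

1. Set $c\leftarrow0$, $j\leftarrow1$, $\hat\phi\leftarrow\psi_1$, $\rho\leftarrow C$. For $k=0,1,\dots$, repeat lines 2–4.
2. Set $x_k\leftarrow h(\hat\phi)$, receive $y_k$, and set $c\leftarrow c+\omega$.
3. If $\|y_k\|\le\rho$, set $\hat\phi\leftarrow\hat\phi+\omega-2\arctan\big(\tfrac\gamma2Dh(\hat\phi)^{\mathsf T}y_k\big)$ and $\rho\leftarrow r\rho$.
4. Otherwise, set $j\leftarrow j+1$ (mod $R$), $\hat\phi\leftarrow c+\psi_j$, and $\rho\leftarrow C$.

---

**Theorem 9** (Existence of gradient-feedback algorithms). Let Assumptions 1 and 2 hold, and let $\nabla_xf$ and $H_c|_\Omega$ be $\mathcal I$-maps. For suitable data, Algorithm 1 is an $\mathcal I$-algorithm such that $y_k\to0$ exponentially for every $\theta_0\in\Omega$. Moreover, $\sum_k\|y_k\|$ is bounded uniformly in $\theta_0$. □

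*Proof.* Store $c$ and $\hat\phi$ through their coordinates $\chi_l$. Addition in $\mathbb G$ is then complex multiplication. Adding $2\arctan s$ to an angle multiplies these coordinates by integer powers of $(1+\mathrm is)/(1-\mathrm is)$. By compactness, finitely many formulas give $h$ and $Dh$, and one is selected by testing membership in finitely many closed balls. The state stays in a compact set, so Definition 2 is satisfied.

Consider line 3 alone. Write $\theta_k=\theta(\phi_k)$, and suppose that $\hat\phi_k-\phi_k\in\mathbb T^d$. Put $E=\bigcap_\phi\ker Dh(\phi)$. The maps $h$ and $Dh$ are invariant under translations by $E$. So the component $\eta_k\in E^\perp$ of a lift of $\hat\phi_k-\phi_k$ obeys a closed recursion, with $\|y_k\|=O(\|\eta_k\|)$ and

$$\eta_{k+1}=(I-\gamma Q(\phi_k))\eta_k+O(\|\eta_k\|^2).$$

Here $Q=Dh^{\mathsf T}\,\nabla_{xx}f\,Dh\succeq0$, with the Hessian evaluated at the minimizer.

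Choose $\gamma>0$ with $\gamma\|Q\|\le1$ on $\mathbb G$. Each factor $I-\gamma Q(\phi)$ fixes $\ker Dh(\phi)$ and strictly shortens every other vector. Every orbit $(\phi_k)$ is dense, so each nonzero vector of $E^\perp$ is eventually shortened. By compactness of $\mathbb G$ and of the unit sphere, there is $T$ such that products of $T$ consecutive factors contract $E^\perp$ uniformly.

The remainder is quadratic, so there are $\delta,C>0$ and $r\in(0,1)$ with the following property. If the phase error at time $k_0$ is at most $\delta$, then $\|y_k\|\le Cr^{k-k_0}$ for all $k\ge k_0$.

Choose the $\psi_j$ so that every phase has the form $\psi_j+t$ with $\|t\|\le\delta$. When index $j$ is activated, the phase error is $\psi_j-\phi_0$. Some index is therefore never abandoned once it is reached, and line 4 is executed at most $R-1$ times. After its last execution, $\|y_k\|\le\rho$ at every step, and $\rho$ decays geometrically. Finally,

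$$\sum_k\|y_k\|\le R\Big(\frac{C}{1-r}+\max_{\hat\phi,\phi}\|\nabla_xf(h(\hat\phi),\theta(\phi))\|\Big).\qquad\square$$

We can now solve Problem 1 for arithmetic and for elementary algorithms. The *dynamic regret* after $N$ steps is $\sum_{k<N}\big(f(x_k,\theta_k)-\min_xf(x,\theta_k)\big)$.

**Theorem 10** (Internal solver principle). Let Assumptions 1 and 2 hold, let $\mathcal I\in\{\mathsf A,\mathsf E\}$, and let $\nabla_xf$ be an $\mathcal I$-map.

(i) If $H_c$ is an $\mathcal I$-map on $\Omega$, then some $\mathcal I$-algorithm using only gradient feedback tracks the minimizer exponentially, with bounded dynamic regret, for all $\theta_0\in\Omega$.

(ii) Otherwise, every $\mathcal I$-algorithm has an error floor, and its dynamic regret grows linearly along every run. □

*Proof.* Combine Theorems 3, 8, and 9. The iterates of an $\mathcal I$-algorithm lie in a compact set. On that set, strong convexity and smoothness make $f(x_k,\theta_k)-\min_xf(x,\theta_k)$ comparable to $\|y_k\|^2$. □

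*Remark 2 (The role of discrete time).* In continuous time, the flow

$$\dot x=-(\nabla_{xx}f)^{-1}(\nabla_xf+\nabla_{x\theta}f\,\dot\theta)$$

gives $\dot y=-y$ [6]. For a linear exosystem, its right-hand side is an $\mathcal I$-map of $(x,\theta)$ whenever $\nabla_xf$ is one. In case (ii), no discretization of this flow within Definition 2 is exact, whatever its order or memory. □

*Remark 3 (Size of the floor).* The floor depends on the algorithm. With access to $\theta_k$, it can be made arbitrarily small by taking more gradient steps per sample. It disappears if the number of steps grows without bound. □

## VII. Examples

In this section, each sinusoid is the first coordinate of a planar rotation in the exosystem.

**Example 1** (Only quadratics). Let $f(x,\theta)=f_0(x)-\sum_{l=1}^nx^{(l)}\theta^{(l)}$, where $f_0$ is a strongly convex polynomial. Let $\theta^{(l)}_k=\cos(\omega_lk+\varphi_l)$, with $\omega_1,\dots,\omega_n,\pi$ rationally independent. Then *an arithmetic algorithm can track exactly if and only if $f_0$ is quadratic.*

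For quadratic $f_0$, the map $H_c$ is affine and Theorem 9 applies. Conversely, suppose that $h(\phi)=(\nabla f_0)^{-1}(\cos\phi_1,\dots,\cos\phi_n)$ is rational in $\zeta$. It is even in each $\phi_l$, so it is rational in the cosines. By analyticity, $(\nabla f_0)^{-1}$ is rational on $\mathbb R^n$, and hence so is the convex conjugate $f_0^*$.

Subtracting an affine function, we may assume $f_0(0)=0$ and $\nabla f_0(0)=0$. Suppose that $f_0$ has degree $m>2$, and let $P$ be its leading form. This form is nonnegative and convex, so $P^{1/m}$ is a nonzero seminorm. Thus $P(x)\ge|b^{\mathsf T}x|^m$ for some $b\ne0$.

The polynomial $s\mapsto f_0(sx)$ is nondecreasing on $[0,1]$ and vanishes at $0$. Its coefficient $P(x)$ is therefore at most $C_mf_0(x)$, with $C_m$ depending only on $m$. It follows that

$$f_0^*(sb)=O(s^{m/(m-1)})=o(s^2)\qquad(s\to\infty).$$

On the other hand, $f_0^*(sb)/s\to\infty$ because $f_0$ is finite everywhere. No rational function of $s$ has both properties. □

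**Example 2** (A quintic). Let $f=\frac16x^6+\frac12x^2-x\theta^{(1)}$ and $\theta_k^{(1)}=\cos(\omega k+\varphi)$, with $\omega/\pi$ irrational. The minimizer solves $h^5+h=\cos\phi$.

The polynomial $x^5+x$ has four simple critical points with distinct critical values. Its monodromy group is transitive and generated by transpositions, so it is $S_5$. Over the quadratic extension $\mathbb C(e^{\mathrm i\phi})$ of $\mathbb C(\cos\phi)$, the Galois group still contains $A_5$. By Theorem 4, *every calculator algorithm has an error floor.* □

**Example 3** (The logistic loss of [1]). With the same parameter signal, consider

$$f(x,\theta)=\tfrac12(x-\theta^{(1)})^2+\kappa\log(1+e^{\mu x}),\qquad\kappa>0,\ \mu\ne0.$$

This includes the case $\kappa=1$, $\mu=0.5$, $\omega=0.2$ simulated in [1, §V], where $H_c$ is computed numerically. The germ $u=\mu h(\phi+t)$ satisfies

$$\frac u\mu+\kappa\mu\frac{e^u}{1+e^u}=\cos(\phi+t). \tag{7}$$

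It is real and nonconstant, so $u\notin U_\circ$. By (7) and (4), the frame $U=U_\circ+\mathbb Qu$ is tight, with $\operatorname{td}U=3$.

If $h$ were elementary, then (F) and Lemma 5(b) would make $U$ explicit over $U_\circ$. One of $u,e^u$ would lie in $K(U_\circ)$, and by (7) so would the other. This would give $\operatorname{td}U=2$, a contradiction.

By Theorem 10, *every elementary algorithm has an error floor on this problem*, even if it measures $\theta_k$ and solves polynomial equations exactly. □

## VIII. Conclusions

We characterized the strongly convex losses that can be tracked exactly under a harmonic exosystem by algorithms with a compact state set and finitely many nonsingular formulas. In both the arithmetic and the elementary class, exact tracking is possible precisely when the minimizer already has a closed form in that class on the limit set. The solution map used in [1] therefore cannot be replaced by a fixed amount of iteration per step. It remains open to find the corresponding conditions for nonlinear exosystems, and to determine the smallest error floor attainable with given memory and work per step.
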